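# The Price of Fit in Relative Belief Multiple Testing under Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Chen, Zhu and Evans (2026) showed that relative belief multiple testing can be asymptotically Bayes optimal under sparsity (ABOS). Their priors grow more diffuse as the signals grow rarer, so they predict the data very poorly. We ask how well a prior can fit the data while the evidence it produces remains optimal. For $k$-dimensional normal means and all prior densities that peak at the null, we find the exact trade-off between predictive fit, prior height at the null, and Bayes risk. In particular, a prior of bounded height that predicts even as well as the model with no signals must inflate the squared oracle threshold by a factor of at least $1+k/4$. One fixed hierarchical Student prior, with four degrees of freedom, attains this factor at every sparsity exponent. We also settle whether a hyperprior can tune the normal prior. Regular fixed hyperpriors give asymptotically no power. A hyperprior depending on the number of tests can give ABOS over a set of sparsity exponents if and only if at most one of them exceeds $1/2$.

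## 1. Introduction

### 1.1. Background

Bogdan et al. (2011) proposed judging a sparse multiple testing rule by comparing its expected number of errors with that of the Bayes oracle. A rule is ABOS when the ratio tends to one. Most Bayesian rules known to have this property threshold a posterior quantity under a prior that imitates the sparse truth.

Liang et al. (2026) obtained ABOS differently. Following Evans (2015), they reject a null value when its posterior density is smaller than its prior density. A normal prior then suffices, provided its standard deviation is roughly the reciprocal of the proportion of signals. Such a prior says that almost every mean is enormous, when in fact almost every mean is zero.

Is this mismatch peculiar to their construction, or does optimal evidence require it? The question matters as soon as one tries to learn the prior, since a hierarchical model moves towards the hyperparameters that fit the data.

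Our three contributions hold in every fixed dimension $k\ge1$.

1. We determine the smallest asymptotic risk of a relative belief rule given the fit of its prior and the height of that prior at zero (Theorem 5.1). The lower bound allows arbitrary dependence and makes no assumption on tails.
2. We compute the exact asymptotic risk of scale families under a fixed hyperprior (Theorem 6.1). With tail index $\alpha$, the squared threshold is inflated by $(\alpha+k)/\min(\alpha,4)$. The choice $\alpha=4$ meets the general lower bound without tuning.
3. We characterize the sets of sparsity exponents to which a hierarchical normal prior can adapt (Theorem 6.3).

### 1.2. Problem Setting

Write $\varphi_v$ for the density of $N_k(0,vI)$, and $\varphi=\varphi_1$. We observe independent $X_i\sim N_k(\mu_i,I)$ and test $H_{0i}:\mu_i=0$ for $i=1,\dots,n$. A known covariance matrix reduces to this case by a linear transformation. The true means are i.i.d. from $(1-p)\delta_0+pN_k(0,\sigma^2I)$, so the observations have density
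$$f=(1-p)\varphi+p\varphi_{1+\sigma^2}.$$
The symbols $\mathbb P$ and $\mathbb E$ refer to this model. The Bayes risk $R_n$ of a rule is its expected number of wrong decisions.

## 2. The Bayes Oracle and the Asymptotic Framework

**Assumption 2.1.** For some $\beta\in(0,1)$ and $C\in(0,\infty)$, we have $p=p_n\propto n^{-\beta}$ and $2\log(1/p_n)/\sigma_n^2\to C$.

This assumption is in force throughout. For $k=1$ it is the setting of the adaptive results in Ghosh & Chakrabarti (2017) and Liang et al. (2026).

The Bayes oracle rejects $H_{0i}$ when $p\varphi_{1+\sigma^2}(X_i)>(1-p)\varphi(X_i)$. Its threshold for $|X_i|^2$ is $(2\beta+o(1))\log n$, and its risk is
$$R_n^{BO}=np\,F_k(C)(1+o(1)),$$
where $F_k$ is the $\chi^2_k$ distribution function (Bogdan et al., 2011; Qin & Ghosh, 2025). Multiplying this threshold by $\kappa>1$ changes the risk to $np\,F_k(\kappa C)(1+o(1))$.

**Definition 2.2.** A rule is ABOS if $R_n/R_n^{BO}\to1$.

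## 3. Review of Existing Results

Relative belief multiple testing was introduced by Evans & Tomal (2018). Liang et al. (2026) proved ABOS for independent $N_k(0,\tau_n^2I)$ priors with $\tau_n^2$ asymptotically proportional to $p^{-2/k}\log(1/p)$. For $k=1$ they also treated a uniform prior and a plug-in estimate of $\tau_n$. They left open which priors are compatible with ABOS, and whether $\tau$ can be given a hyperprior.

For rules that use only the posterior, learning the prior is known to help. Scott & Berger (2010) explain how it corrects for multiplicity. Van der Pas et al. (2017) show that a learned global scale makes the horseshoe adaptive. Paul & Chakrabarti (2022) obtain the oracle risk up to a constant, and exactly in some regimes, with a hyperprior on an interval depending on $n$. Banerjee et al. (2026) obtain sharp minimax testing with a horseshoe scale fitted by marginal likelihood. None of these works concerns the ratio of posterior to prior density, and we know of no earlier result relating its multiple testing risk to the fit of the prior.

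Several ingredients below are classical. Lemma B.2 uses the testing argument of Schwartz (1965) and Ghosal et al. (2000). The fourth root in our bounds has the same origin as the $n^{-1/4}$ rate for overfitted mixtures (Chen, 1995). Verdinelli & Wasserman (1995) explain why a density ratio can differ from the usual Bayes factor when the tested parameter and a nuisance parameter are dependent a priori. The exponent $1/2$ in Theorem 6.3 is the familiar boundary between dense and sparse detection (see Donoho & Jin, 2004).

## 4. Preliminaries on Relative Belief and Predictive Fit

**Definition 4.1.** A prior density $\pi_n$ on $(\mathbb R^k)^n$ is *centered* if two conditions hold for every $i$. First, for almost every $\mu_{-i}$, the function $\mu_i\mapsto\pi_n(\mu_i,\mu_{-i})$ is continuous at $0$ and maximal there. Second, its *height*
$$z_i=\int\pi_n(0,\mu_{-i})\,d\mu_{-i}$$
is finite. A centered prior is *hierarchical* if it has the form $\int G^{\otimes n}\,\Pi_n(dG)$, where each $G$ has a density that is continuous at $0$ and maximal there.

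The relative belief rule rejects $H_{0i}$ when
$$\mathrm{RB}_i=\frac{\pi_n(\mu_i=0\mid X_1,\dots,X_n)}{z_i}<1.$$

For a distribution $G$ on $\mathbb R^k$, put
$$m_G=\varphi*G,\qquad L_G(x)=\frac{m_G(x)}{\varphi(x)}=\int e^{x^\top\mu-|\mu|^2/2}\,G(d\mu).$$
Let $G_i$ be the posterior law of $\mu_i$ given only the other observations $X_{-i}$. Its density $g_i$ is a mixture of conditional prior densities, so it is maximal at $0$. Updating $G_i$ by $X_i$ gives
$$\mathrm{RB}_i=\frac{g_i(0)}{z_i\,L_{G_i}(X_i)}.\tag{1}$$

**Definition 4.2.** Let $M_n$ be the prior predictive density of the whole sample. The *leave-one-out misfit* and the *marginal likelihood misfit* are
$$D_n=\sum_{i=1}^n\mathbb E\,\mathrm{KL}(f\,\|\,m_{G_i}),\qquad D_n^*=\mathrm{KL}(f^{\otimes n}\,\|\,M_n).$$

*Remark 4.3.* Both quantities measure loss in logarithmic score. They differ from the conflict check of Evans & Moshonov (2006), which does not penalize diffuseness. The normal prior of Liang et al. has misfit of order $n\log n$. The model that sets every mean to zero has the much smaller misfit $n\,\mathrm{KL}(f\|\varphi)=n^{1-\beta+o(1)}$.

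## 5. The Trade-off between Fit and Bayes Risk

Fix $\gamma\in[0,\beta]$ and $\rho\in\mathbb R$. A sequence of centered priors is *of type $(\gamma,\rho)$* if $\max_i z_i\le n^{\rho+o(1)}$ and at least one of the following holds:

- (a) $D_n\le n^{1-\gamma+o(1)}$;
- (b) the priors are hierarchical and $D_n^*\le n^{1-\gamma+o(1)}$.

Larger $\gamma$ means better fit. The proofs for this section are in Appendix B.

**Theorem 5.1.** *Let*
$$\kappa=\max\left\{1,\ \frac{(1+k/4)\gamma-\rho}{\beta}\right\}.$$
*For every sequence of priors of type $(\gamma,\rho)$, the relative belief rule satisfies*
$$\liminf_{n\to\infty}\frac{R_n}{np}\ge F_k(\kappa C).$$
*Conversely, some sequence of type $(\gamma,\rho)$ satisfies both (a) and (b) and has $R_n/(np)\to F_k(\kappa C)$. Hence ABOS is attainable within this type if and only if*
$$\left(1+\frac k4\right)\gamma\le\beta+\rho.\tag{2}$$

*Remark 5.2.* The normal prior of Liang et al. has type $(0,-\beta)$, which is one end of the boundary in (2). At the other end, $\gamma=\beta$, ABOS requires a spike of height at least $p^{-k/4+o(1)}$. With bounded height, the smallest misfit compatible with ABOS is $np^{4/(4+k)+o(1)}$. This is polynomially worse than ignoring the signals altogether.

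Formula (1) explains the exponent. A prior that fits must learn that large means are rare. This keeps $L_{G_i}$ small and supplies the correct multiplicity penalty $1/p$. It must also learn that most means lie within about $p^{1/4}$ of zero. This makes $g_i(0)$ large and supplies a second penalty $p^{-k/4}$.

The next result needs no explicit assumption about fit. Define
$$a(G)=\int\big(1-e^{-|\mu|^2/4}\big)\,G(d\mu),$$
which is small when $G$ is concentrated near zero.

**Corollary 5.3.** *Consider a hierarchical prior whose mixing law $\Pi$ does not depend on $n$ and is supported on distributions symmetric under $\mu\mapsto-\mu$. Suppose $\Pi\{a(G)\le y\}\ge y^B$ for some $B$ and all small $y$. Then, for every $\beta$ and $C$, the prior has type $(\beta,0)$, and*
$$\liminf_{n\to\infty}\frac{R_n}{R_n^{BO}}\ge\frac{F_k((1+k/4)C)}{F_k(C)}>1.\tag{3}$$

As $C\to0$, the bound tends to $(1+k/4)^{k/2}$. This is about $1.12$ for $k=1$ and equals $4$ for $k=4$.

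## 6. Relative Belief with a Hyperprior on the Scale

The proofs for this section are in Appendix C.

### 6.1. Fixed Hyperpriors

Let $\mu_i=\tau\theta_i$, where the $\theta_i$ are i.i.d. with density $g$ and $\tau\sim H$ independently. Assume that $g$ is symmetric, continuous at $0$ and maximal there. Call $H$ *regular* if
$$\int\tau^{-k}\,H(d\tau)<\infty,\qquad H([y,2y])\ge y^B\ \text{ for some $B$ and all small }y.$$
The first condition says that the height is finite. Gamma distributions with shape greater than $k$ are regular.

**Theorem 6.1.** *Let $g$ and a regular $H$ be fixed. The following hold for every $\beta$ and $C$.*

*(i) If $g(\theta)\asymp(1+|\theta|)^{-k-\alpha}$ on $\mathbb R^k$ for some $\alpha>0$, then*
$$\frac{R_n}{np}\to F_k(\kappa_\alpha C),\qquad \kappa_\alpha=\frac{\alpha+k}{\min(\alpha,4)}.$$

*(ii) If $g$ has finite moments of all orders, then the power tends to zero and $R_n/(np)\to1$.*

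*Remark 6.2.* The unique minimum of $\kappa_\alpha$ is $\kappa_4=1+k/4$. Thus a single Student $t_4$ hierarchy attains (3) for all $\beta$ and $C$. No prior of type $(\beta,0)$ does better, even if it is built from the true $p$ and $\sigma$. The univariate Cauchy hierarchy doubles the squared threshold. Part (ii) covers the normal, uniform and Laplace priors.

### 6.2. The Normal Prior with an Arbitrary Hyperprior

Now let $\mu_i\mid\tau$ be i.i.d. $N_k(0,\tau^2I)$ with $\tau\sim H_n$. The hyperprior may depend on $n$, but not on the data. We require only that $A_n=\int\tau^{-k}H_n(d\tau)$ be finite.

**Theorem 6.3.** *Let $S\subset(0,1)$. The following are equivalent.*

1. *One sequence $(H_n)$ makes the relative belief rule ABOS under every parameter sequence in Assumption 2.1 with $\beta\in S$.*
2. *$S$ contains at most one point of $(1/2,1)$.*

The construction is explicit. Fix $\beta_0\in(1/2,1)$, and put
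$$w=\frac{\tau^2}{1+\tau^2},\qquad\lambda(w)=w^{k/(2w)},\qquad\nu_n=\frac{(\log n)^{3/4}}{\sqrt n}.$$
Let $w_0$ solve $\lambda(w_0)=n^{-\beta_0}$. For large $n$, give $w$ the density on $[w_0,3/4]$ proportional to
$$\exp\left\{-\frac n2\left[kw+k\log(1-w)+\nu_nw+\int_0^w\lambda(y)\,dy\right]\right\}.\tag{4}$$
The resulting rule is ABOS for all $\beta\in(0,1/2]\cup\{\beta_0\}$ and all $C$.

## 7. Conclusion and Discussion

Among centered priors, optimal relative belief testing requires either a poor fit or a spike at the null that grows polynomially with $n$. Inequality (2) gives the exact exchange rate. The diffuse normal prior is an extreme point of this trade-off. A regular hyperprior improves its fit and destroys its power, and no hyperprior makes it adapt to two exponents above $1/2$.

The results are asymptotic and concern the density ratio at a point null with the evidential cutoff $1$. They do not cover interval nulls, atoms at zero, or priors of infinite height such as the horseshoe. The prior in the converse of Theorem 5.1 uses the true parameters. Both it and (4) are designed to show that the limits are sharp, and we make no claim about their finite-sample performance.

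## A. Notations and Elementary Facts

Put $\ell=\log n$ and $t_s=\sqrt{2s\ell}$. The positive constants $c$ and $K$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $i$. Inequalities are asserted for large $n$.

We have $1-F_k(y)\asymp y^{k/2-1}e^{-y/2}$ for large $y$, and $\sigma^2\sim2\beta\ell/C$. Hence, for each fixed $s>0$,
$$\mathbb P(|X_i|>t_s\mid\mu_i=0)=n^{-s+o(1)},\qquad \mathbb P(|X_i|\le t_s\mid\mu_i\ne0)\to F_k(sC/\beta).\tag{5}$$
Also,
$$1-F_k\big(2\beta\ell+\sqrt\ell/2\big)=o(p).\tag{6}$$

If $Y=\log(dP/dQ)$, then $E_PY^-\le E_Pe^{-Y}\le1$. Markov's inequality applied to $Y^+$ gives
$$P(Y>y)\le\frac{\mathrm{KL}(P\|Q)+1}{y},\qquad y>0.\tag{7}$$

We repeatedly use that $X_{-i}$ is independent of $(\mu_i,X_i)$ under $\mathbb P$.

## B. Proofs for the Trade-off between Fit and Bayes Risk

Put $b_t(G)=\int_{|x|>t}m_G$ and $u(x)=1-2^{k/2}e^{-|x|^2/2}$. A Gaussian integral shows that $a(G)=\int u\,m_G$. Both $a$ and $b_t$ are linear in $G$ and take values in $[0,1]$. For $s>\beta$,
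$$\int uf\le p,\qquad\int_{|x|>t_s}f\le2p.\tag{8}$$

### B.1. Two Lemmas

The first lemma controls the numerator and denominator of (1) by these two functionals.

**Lemma B.1.** *Let $G$ have a density $g$ that is maximal at $0$.*

*(i) If $a(G)\le1/4$, then $g(0)\ge c\,a(G)^{-k/2}$, where $c$ depends only on $k$.*

*(ii) If $|x|\le t$, then $L_G(x)\le\sqrt{2\pi}\,(1+t)\,e^{t^2/2}\,b_t(G)$.*

*Proof.* (i) Write $a=a(G)$. Markov's inequality gives
$$G(|\mu|^2>16a)\le\frac a{1-e^{-4a}}\le\frac12.$$
A ball of radius $4\sqrt a$ therefore has mass at least $1/2$, which proves the claim.

(ii) For $|x|\le t$,
$$e^{x^\top\mu-|\mu|^2/2}\le e^{t^2/2}e^{-(t-|\mu|)^2/2}.$$
Let $Z\sim N_k(0,I)$, and let $\Phi$ be the univariate standard normal distribution function. Projecting onto the direction of $\mu$ gives
$$P(|\mu+Z|>t)\ge1-\Phi(t-|\mu|)\ge\frac{e^{-(t-|\mu|)^2/2}}{\sqrt{2\pi}(1+t)}.$$
The last step uses $1-\Phi(y)\ge\Phi'(y)/(1+y)$ for $y\ge0$, and $1-\Phi(y)\ge1/2$ for $y<0$. Combine the two displays and integrate over $G$. ∎

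**Lemma B.2.** *Consider a hierarchical prior. Fix $0<\gamma'<\beta<s$, and put $d=n^{-\gamma'}$,*
$$\mathcal B=\{G:a(G)>2\sqrt d\ \text{ or }\ b_{t_s}(G)>2d\},\qquad Y_i=-\log\int\prod_{j\ne i}\frac{m_G(X_j)}{f(X_j)}\,\Pi_n(dG).$$
*For some $c>0$,*
$$\mathbb P\big(\Pi_n(\mathcal B\mid X_{-i})>e^{-cnd}\big)\le3e^{-cnd}+\mathbb P(Y_i>cnd).$$

*Proof.* Let $T$ be the event that
$$\frac1{n-1}\sum_{j\ne i}u(X_j)\le\sqrt d\quad\text{and}\quad\frac1{n-1}\sum_{j\ne i}\mathbf 1\{|X_j|>t_s\}\le d.$$
Apply Hoeffding's inequality to the first average and the multiplicative Chernoff bound to the second. By (8) and $p=o(d)$, there is $c>0$ such that $\mathbb P(T^c)\le2e^{-3cnd}$, while $T$ has probability at most $e^{-3cnd}$ under $m_G^{\otimes(n-1)}$ for every $G\in\mathcal B$.

Let $N=\int_{\mathcal B}\prod_{j\ne i}(m_G/f)(X_j)\,\Pi_n(dG)$. Fubini's theorem gives $\mathbb E[N\mathbf 1_T]\le e^{-3cnd}$. Hence $N\le e^{-2cnd}$ outside an event of probability at most $3e^{-cnd}$. Since $\Pi_n(\mathcal B\mid X_{-i})=Ne^{Y_i}$, the result follows. ∎

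### B.2. Proof of the Lower Bound in Theorem 5.1

Put $s_0=(1+k/4)\gamma-\rho$. If $s_0\le\beta$, the claim follows from $R_n\ge R_n^{BO}$. Otherwise fix $s\in(\beta,s_0)$. We construct events $E_i$, depending only on $X_{-i}$, such that
$$\frac1n\sum_i\mathbb P(E_i)\to1,\qquad \mathrm{RB}_i>1\ \text{ on }E_i\cap\{|X_i|\le t_s\}.\tag{9}$$
Counting missed signals and using (5) then gives $\liminf R_n/(np)\ge F_k(sC/\beta)$. Letting $s\uparrow s_0$ completes the proof.

*The case $\gamma=0$.* Since $m_{G_i}\le g_i(0)$, formula (1) gives $\mathrm{RB}_i\ge\varphi(X_i)/z_i$. For $|X_i|\le t_s$ this is at least $n^{-s-\rho+o(1)}\to\infty$. So (9) holds with $E_i$ the whole sample space.

*The case $\gamma>0$.* Choose $\gamma'\in(0,\gamma)$ with $(1+k/4)\gamma'-\rho>s$. Put $d=n^{-\gamma'}$ and, for a large constant $K$,
$$E_i=\{a(G_i)\le K\sqrt d,\ \ b_{t_s}(G_i)\le Kd\}.$$
On $E_i\cap\{|X_i|\le t_s\}$, formula (1) and Lemma B.1 give
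$$\mathrm{RB}_i\gtrsim\frac{d^{-k/4}}{z_i(1+t_s)n^sd}\ge n^{(1+k/4)\gamma'-\rho-s+o(1)}\to\infty.$$
It remains to prove the first part of (9).

Under (a), put $h_i=\|\sqrt f-\sqrt{m_{G_i}}\|_2$. Since $h_i^2\le\mathrm{KL}(f\|m_{G_i})$,
$$\frac1n\sum_i\mathbb P(h_i^2>d)\le\frac{D_n}{nd}\to0.$$
The total variation distance between $f$ and $m_{G_i}$ is at most $h_i$, and $u$ has oscillation $2^{k/2}$. Together with (8) and the triangle inequality in $L^2(\{|x|>t_s\})$, this yields
$$a(G_i)\le p+2^{k/2}h_i,\qquad\sqrt{b_{t_s}(G_i)}\le\sqrt{2p}+h_i.$$
Thus $h_i^2\le d$ implies $E_i$.

Under (b), marginalization gives $\mathbb EY_i\le D_n^*=o(nd)$. By (7) and Lemma B.2, $\Pi_n(\mathcal B\mid X_{-i})\le e^{-cnd}$ with probability tending to one. Now $G_i=\int G\,\Pi_n(dG\mid X_{-i})$, so on that event linearity gives
$$a(G_i)\le2\sqrt d+e^{-cnd},\qquad b_{t_s}(G_i)\le2d+e^{-cnd}.$$
Again $E_i$ holds. ∎

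### B.3. Proof of the Converse in Theorem 5.1

Put $s=\kappa\beta$, $t^2=2s\ell+\sqrt\ell$, $q=n^{-\gamma}/2$ and $\varepsilon^2=n^{-\gamma/2}/\ell$. Define
$$P=(1-q)N_k(0,\varepsilon^2I)+qN_k(0,\sigma^2I),\qquad Q=N_k(0,e^{4n}I),$$
with densities $g_P$ and $g_Q$. Then
$$L_P(x)=\frac{1-q}{(1+\varepsilon^2)^{k/2}}\exp\frac{\varepsilon^2|x|^2}{2(1+\varepsilon^2)}+\frac q{(1+\sigma^2)^{k/2}}\exp\frac{\sigma^2|x|^2}{2(1+\sigma^2)},$$
which increases with $|x|$. The first term is bounded for $|x|^2\le t^2+1$. At $|x|=t$, the second is of order $n^{s-\gamma}e^{\sqrt\ell/2}\ell^{-k/2}$, which tends to infinity.

Let $1/\omega$ be the value of $L_P$ at $|x|=t$. Then $\omega\to0$, $\omega=n^{\gamma-s+o(1)}$, and
$$\omega L_P(x)\to e^{\pm1/2}\quad\text{when }|x|^2=t^2\pm1.\tag{10}$$
We use the hierarchical prior $\omega P^{\otimes n}+(1-\omega)Q^{\otimes n}$.

*Height.* We have $g_P(0)\asymp\varepsilon^{-k}$ and $g_Q(0)\le e^{-2n}$. Therefore
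$$z_i\sim\omega g_P(0)=n^{(1+k/4)\gamma-s+o(1)}\le n^{\rho+o(1)}.$$

*Risk.* The event $E=\{\max_j|X_j|^2\le n\}$ has $\mathbb P(E^c)\le ne^{-cn/\ell}$. On $E$, every $j$ satisfies $m_P(X_j)\ge q\varphi_{1+\sigma^2}(X_j)\ge e^{-n}$ and $m_Q(X_j)\le e^{-2n}$. The posterior weight $W_i$ of $P$ given $X_{-i}$ obeys
$$W_i^{-1}-1\le\omega^{-1}\prod_{j\ne i}\frac{m_Q(X_j)}{m_P(X_j)},\tag{11}$$
and the right side is at most $e^{-n}$ on $E$. By (1), uniformly on $E$,
$$\mathrm{RB}_i=\frac{1+o(1)}{\omega L_P(X_i)}.$$
By (10), on $E$ the rule accepts when $|X_i|^2\le t^2-1$ and rejects when $|X_i|^2\ge t^2+1$. Equations (5) and (6) give $R_n/(np)\to F_k(\kappa C)$.

*Fit.* Comparing the two mixtures component by component, the log-sum inequality gives
$$\mathrm{KL}(f\|m_P)\le p\log\frac pq+(1-p)\log\frac{1-p}{1-q}+\mathrm{KL}(\varphi\|\varphi_{1+\varepsilon^2})\lesssim q+\varepsilon^4\lesssim n^{-\gamma},$$
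where we used $p\lesssim q$. Hence
$$D_n^*\le\log(1/\omega)+n\,\mathrm{KL}(f\|m_P)\lesssim n^{1-\gamma}.$$

Since $m_{G_i}\ge W_im_P$, we also have $D_n\le n\,\mathrm{KL}(f\|m_P)+\sum_i\mathbb E\log(1/W_i)$. By (11), $\log(1/W_i)$ is at most $e^{-n}$ on $E$, and at most $K(n\ell+\sum_j|X_j|^2)$ everywhere. The Cauchy–Schwarz inequality on $E^c$ shows that the sum of expectations is $o(1)$. Thus $D_n\lesssim n^{1-\gamma}$. ∎

### B.4. Proof of Corollary 5.3

By symmetry and Jensen's inequality,
$$L_G(x)=\int\cosh(x^\top\mu)e^{-|\mu|^2/2}\,G(d\mu)\ge(1-a(G))^2.\tag{12}$$
Restricting $\Pi$ to $\{a(G)\le1/n\}$ shows that, for any set $J$ of indices and all data,
$$\int\prod_{j\in J}L_G(X_j)\,\Pi(dG)\ge cn^{-B}.\tag{13}$$
By convexity, $\mathrm{KL}(f\|\varphi)\le p\,\mathrm{KL}(\varphi_{1+\sigma^2}\|\varphi)\lesssim p\ell$. Thus
$$D_n^*\le n\,\mathrm{KL}(f\|\varphi)+O(\ell)\lesssim np\ell.$$
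The height does not depend on $n$, so the prior has type $(\beta,0)$. Apply Theorem 5.1. ∎

## C. Proofs for Hyperpriors on the Scale

### C.1. Proof of Theorem 6.1

Write $G_\tau$ for the law of $\tau\theta_1$, and $m_\tau$, $L_\tau$ for the associated functions. In case (ii), let $\alpha\ge4$ be arbitrary. In both cases put $\bar\alpha=\min(\alpha,4)$. Steps 1 and 2 apply to both cases, and Steps 3 and 4 to case (i).

Splitting the integral for $L_\tau(x)$ at $|\mu|=1/(1+|x|)$ gives
$$L_\tau(x)\lesssim1+\tau^\alpha(1+|x|)^\alpha e^{|x|^2/2}.\tag{14}$$
In case (i), for $\tau\le1$, we also have
$$L_\tau(x)\gtrsim\max\big\{1,\ \tau^\alpha(1+|x|)^{-k-\alpha}e^{|x|^2/2}\big\}.\tag{15}$$
The first lower bound comes from (12). The second follows by restricting the convolution $m_\tau(x)$ to $|\mu-x|\le1$.

**Step 1: the scale is not too large.** Fix $\delta\in(0,\beta/\bar\alpha)$ and put $\tau_+=n^{-\beta/\bar\alpha+\delta}$. We show that, with probability $1-O(1/n)$,
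$$H(\tau>\tau_+\mid X_{-i})\le e^{-np}.\tag{16}$$

Since $\bar\alpha/2\le2$ and $g$ has a finite moment of order $\bar\alpha/2$, we have $a(G_\tau)\lesssim\tau^{\bar\alpha/2}$. Regularity of $H$ therefore implies the hypothesis of Corollary 5.3. By (13),
$$Y_i\le\sum_{j\ne i}\log\frac{f(X_j)}{\varphi(X_j)}+O(\ell).$$
Given which means are zero, the product of $f/\varphi$ over the null observations has mean one. Its logarithm is at most $\ell$ with probability at least $1-1/n$. With probability $1-O(1/n)$ there are at most $2np$ signals and $\max_j|X_j|^2\le\ell^3$. Since $f(x)/\varphi(x)\le e^{|x|^2/2}$, we conclude that $Y_i\lesssim np\ell^3$ with probability $1-O(1/n)$.

Apply Lemma B.2 with $s=1$ and $d=n^{-\gamma'}$. With probability $1-O(1/n)$, the posterior mass of $\mathcal B$ is at most $e^{-cnd}\le e^{-np}$.

Suppose $G_\tau\notin\mathcal B$. Concavity gives $a(G_\tau)\gtrsim\min(\tau^2,1)$, so $\tau\lesssim d^{1/4}$. In case (i), we also have
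$$2d\ge b_{t_1}(G_\tau)\ge\tfrac12G_\tau(|\mu|>t_1)\gtrsim(\tau/t_1)^\alpha.$$
For $\gamma'$ close enough to $\beta$, these bounds imply $\tau\le\tau_+$. This proves (16).

**Step 2: no rejections below the threshold.** Fix $s\in(\beta,\kappa_\alpha\beta)$, and choose $\delta$ so that $(\alpha+k)(\beta/\bar\alpha-\delta)>s$. On the event (16),
$$g_i(0)=g(0)\int\tau^{-k}H(d\tau\mid X_{-i})\gtrsim\tau_+^{-k}.$$
For $|X_i|\le t_s$, use (14) when $\tau\le\tau_+$, and $L_\tau(X_i)\le n^s$ otherwise. This gives
$$\mathrm{RB}_i\gtrsim\frac{\tau_+^{-k}}{1+\tau_+^\alpha n^{s+o(1)}+n^se^{-np}}\to\infty.$$
By (5), the type I error is at most $O(1/n)+n^{-s+o(1)}=o(p)$. Letting $s\uparrow\kappa_\alpha\beta$ shows that the type II error has lower limit at least $F_k(\kappa_\alpha C)$. In case (ii), letting $\alpha\to\infty$ finishes the proof.

**Step 3: the scale is not too small.** Put $\tau_0=n^{-\beta/\bar\alpha-\delta}$, $\mathcal I=[\tau_0,2\tau_0]$ and $\tau_-=n^{-\delta}\tau_0$. We show that
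$$\int_{\tau\le\tau_-}\tau^{-k}\,H(d\tau\mid X_{-i})\to0\quad\text{in probability}.\tag{17}$$

We first claim that, for small $\tau$,
$$\mathrm{KL}(\varphi\|m_\tau)\lesssim\tau^{\bar\alpha}.\tag{18}$$
Let $G'$ be $G_\tau$ conditioned on $|\mu|\le1$. The discarded mass is $O(\tau^\alpha)$, so $\mathrm{KL}(\varphi\|m_\tau)\le O(\tau^\alpha)+\mathrm{KL}(\varphi\|m_{G'})$. Symmetry gives $L_{G'}\ge e^{-1/2}$. Hence
$$\mathrm{KL}(\varphi\|m_{G'})\le\int\frac{(L_{G'}-1)^2}{L_{G'}}\varphi\le e^{1/2}\iint\big(\cosh(\mu^\top\mu')-1\big)\,dG'dG'\lesssim\left(\int|\mu|^2dG'\right)^2.$$
On the unit ball $|\mu|^2\le|\mu|^{\bar\alpha/2}$, so the last integral is $O(\tau^{\bar\alpha/2})$. This proves (18).

Condition on which means are zero. Write $\prod_{j\ne i}L_\tau(X_j)=\Lambda_0(\tau)\Lambda_1(\tau)$, where the two factors come from the nulls and the signals respectively.

Since $\Lambda_0(\tau)$ has mean one, $\int\tau^{-k}\Lambda_0\,dH=O_{\mathbb P}(1)$. The variable
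$$Y=-\log\left(H(\mathcal I)^{-1}\int_{\mathcal I}\Lambda_0\,dH\right)$$
is a log-likelihood ratio. By Jensen's inequality and (18), its mean is $O(n\tau_0^{\bar\alpha})=o(np)$. By (7), $Y\le np$ with probability tending to one.

For the signals, put $r=\alpha(\beta/\bar\alpha+2\delta)$. If $\tau\le\tau_-$, $\tau'\in\mathcal I$ and $|x|^2\le\ell^3$, then (14) and (15) give
$$\frac{L_\tau(x)}{L_{\tau'}(x)}\lesssim\frac1{L_{\tau'}(x)}+n^{-\alpha\delta+o(1)}.$$
By (15), this ratio is bounded by a constant $K\ge1$, and by $n^{-\alpha\delta/2}$ if also $|x|>t_r$. With probability tending to one there are at most $2np$ signals, all have $|X_j|^2\le\ell^3$, and, by (5), at least $cnp$ of them have $|X_j|>t_r$. In that event,
$$\frac{\sup_{\tau\le\tau_-}\Lambda_1(\tau)}{\inf_{\tau'\in\mathcal I}\Lambda_1(\tau')}\le K^{2np}n^{-cnp\alpha\delta/2}\le e^{-c'np\ell}$$
for some $c'>0$. The left side of (17) is therefore at most $O_{\mathbb P}(1)\,H(\mathcal I)^{-1}e^{np-c'np\ell}$. This tends to zero because $H(\mathcal I)\ge\tau_0^B$.

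**Step 4: rejection above the threshold.** Fix $s>\kappa_\alpha\beta$, and choose a small $\delta$ with $(\alpha+k)(\beta/\bar\alpha+2\delta)<s$. By (16) and (17), with probability tending to one,
$$g_i(0)\lesssim\tau_-^{-k},\qquad H([\tau_-,1]\mid X_{-i})\ge1/2.$$
On this event, (1) and (15) give
$$\mathrm{RB}_i\lesssim\tau_-^{-k-\alpha}(1+|X_i|)^{k+\alpha}e^{-|X_i|^2/2},$$
which tends to zero uniformly over $|X_i|>t_s$. Letting $s\downarrow\kappa_\alpha\beta$ shows that the type II error has upper limit at most $F_k(\kappa_\alpha C)$. Together with Step 2, this proves (i). ∎

### C.2. Proof of Theorem 6.3

Put $V=n^{-1}\sum_j|X_j|^2-k$. The likelihood of $w$ is proportional to
$$\exp\left\{\frac n2\big[wV+kw+k\log(1-w)\big]\right\}.\tag{19}$$
Given $w$ and the data, $\mu_i\sim N_k(wX_i,wI)$. The prior height is $(2\pi)^{-k/2}A_n$, so
$$\mathrm{RB}_i=A_n^{-1}\int w^{-k/2}e^{-w|X_i|^2/2}\,H_n(dw\mid V).\tag{20}$$

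**Necessity.** The integrand in (20) decreases in $w$, and by (19) the posterior of $w$ increases stochastically with $V$. The integral is therefore nonincreasing in $V$. For fixed $V$, it decreases strictly to zero as $|X_i|^2$ grows. So there is a nonincreasing function $c_n\ge0$, determined by $H_n$, such that the rule rejects when $|X_i|^2>c_n(V)$ and accepts when $|X_i|^2<c_n(V)$.

Suppose the rule is ABOS for a parameter sequence with $\beta>1/2$. We show that
$$c_n(0)/(2\ell)\to\beta.\tag{21}$$
The left side does not depend on $\beta$, so at most one such exponent is possible.

Since $np\sigma^2=o(\sqrt n)$, the variable $\sqrt nV$ converges in law to $N(0,2k)$. Conditionally on $(\mu_i,X_i)$, each sign of $V$ therefore has probability $1/2+o(1)$, uniformly over $|X_i|\le\ell$.

Suppose $c_n(0)\le t_s^2$ along a subsequence, for some $s\in(0,\beta)$. The rule then rejects whenever $V\ge0$ and $t_s<|X_i|\le\ell$. Its type I error is at least $n^{-s+o(1)}\gg p$, which contradicts ABOS.

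Suppose instead that $c_n(0)\ge t_s^2$ along a subsequence, for some $s>\beta$. Fix $s'\in(\beta,s)$ and write $\eta=(1-p)\varphi/f$. Since $\mathbb P(\mu_i=0\mid X_1,\dots,X_n)=\eta(X_i)$,
$$R_n-R_n^{BO}=\sum_i\mathbb E\big[\,|1-2\eta(X_i)|\,\mathbf 1\{\text{decision $i$ differs from the oracle's}\}\big].$$
On $\{V\le0,\ t_{s'}<|X_i|<t_s\}$, the rule accepts, the oracle rejects, and $\eta(X_i)\to0$ uniformly. By (5), this event has probability at least $cp$. Hence $R_n-R_n^{BO}\gtrsim np$, again a contradiction. This proves (21).

**Sufficiency.** Use (4), with $\beta_0$ chosen so that $S\subset(0,1/2]\cup\{\beta_0\}$. Put $\psi(w)=(k/w)\log(1/w)$. Then $\lambda=e^{-\psi/2}$ increases from $0$ to $1$ on $(0,1)$.

*The prior height.* The bracket in (4) converges uniformly on $[0,3/4]$ to a function with derivative $\lambda(w)-kw/(1-w)$. This derivative is negative for $w>0$. Indeed, $\lambda(w)\le w$ for $w\le1/2$, and $\lambda(w)<1<w/(1-w)$ for $w>1/2$. Thus $H_n(w\le2/3)\le e^{-cn}$.

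We have $2\le\tau^2\le3$ for $w\in[2/3,3/4]$, and $w_0\asymp(\log\ell)/\ell$. It follows that
$$3^{-k/2}\le A_n\le2^{-k/2}+o(1).\tag{22}$$

*The posterior.* By (4) and (19), the log posterior density of $w$ has derivative
$$\frac n2\big(V-\nu_n-\lambda(w)\big).\tag{23}$$
Write $X_j=(1+\sigma^2\xi_j)^{1/2}Z_j$, where $\xi_j=\mathbf 1\{\mu_j\ne0\}$ and the $Z_j$ are i.i.d. $N_k(0,I)$, independent of the $\xi_j$. Then
$$V=\frac1n\sum_j(|Z_j|^2-k)+\frac{\sigma^2}n\sum_j\xi_j|Z_j|^2.$$
By Bernstein's inequality, with probability $1-O(1/n)$ the first term has absolute value at most $\nu_n/4$ and the second lies in $[kp\sigma^2/2,\,2kp\sigma^2]$. We work on this event. Its complement adds $O(1)=o(np)$ to the risk.

If $\beta\le1/2$, then $\nu_n=o(p\ell)$ and $V-\nu_n\asymp p\ell$. Define $w_\pm$ by $\lambda(w_-)=p$ and $\lambda(w_+)=p\ell^2$. The derivative (23) is at least $\sqrt n$ below $w_-$ and at most $-\sqrt n$ above $w_+$.

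If $\beta=\beta_0$, then $V-\nu_n\le-\nu_n/2$. The derivative (23) is at most $-\sqrt n$ throughout the support, and we put $w_-=w_+=w_0$.

In both cases let $J=[w_--n^{-1/4},\,w_++n^{-1/4}]$. Moving a point of the support outside $J$ a distance $n^{-1/4}$ towards $J$ multiplies its posterior density by at least $e^{n^{1/4}}$. Therefore
$$H_n(J^c\mid V)\le2e^{-n^{1/4}}.\tag{24}$$
Also $\psi(w_\pm)=2\beta\ell+O(\log\ell)$, and $|\psi'|=O(\ell^2)$ on $J$. Hence, uniformly on $J$,
$$\psi(w)=2\beta\ell+O(\log\ell),\qquad w\asymp(\log\ell)/\ell.\tag{25}$$

*The threshold.* The integrand in (20) equals $\exp\{w(\psi(w)-|X_i|^2)/2\}$.

If $|X_i|^2\le2\beta\ell+\sqrt\ell$, then by (25) the integrand is at least $1-o(1)$ on $J$. By (22) and (24), $\mathrm{RB}_i\ge2^{k/2}-o(1)>1$. By (6), false rejections contribute $o(np)$ to the risk.

If $|X_i|>t_s$ for a fixed $s>\beta$, then the integrand is at most $e^{-c\log\ell}$ on $J$. The integral over $J^c$ is at most $2w_0^{-k/2}e^{-n^{1/4}}$. By (22), $\mathrm{RB}_i\to0$ uniformly, so the rule rejects.

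Thus $\limsup R_n/(np)\le F_k(sC/\beta)$ for every $s>\beta$. Letting $s\downarrow\beta$ proves ABOS. ∎
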